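# OPTIMAL RESPONSE-ONLY METHODS FOR CONTEXTUAL STOCHASTIC BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fully first-order methods for contextual stochastic bilevel optimization (CSBO) compare the lower-level solution of a sampled context with the solution of a slightly perturbed problem. In pricing applications the lower-level objective is unknown, but the followers solve their own problem whenever a price is posted. We ask how often each context must be priced if the leader is to do without a lower-level model, and we answer this question up to constant factors. For prices of dimension $d\gtrsim\log(1/\epsilon)$, finding an $\epsilon$-stationary point takes $\Theta(d^2\epsilon^{-6})$ responses with one price per context, $\Theta(\epsilon^{-4})$ with two, and $\Theta(\epsilon^{-3})$ with three or more. If all prices for a context must be posted at once, the last two complexities grow by a factor of exactly $d$. Neither a fourth price nor a third round of interaction helps. The three-price algorithm splits a mixed difference along the diagonals of a parallelogram. The one-price lower bound uses Möbius maps to build exactly optimizing followers whose vector responses are no more informative than one noisy scalar.

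## 1 INTRODUCTION

In contextual stochastic bilevel optimization (CSBO), introduced by Hu et al. (2023), a leader faces a different follower in every context $\xi$. We consider the case in which the leader acts on the follower through a price:

$$
\begin{aligned}
\min_{x\in\mathbb R^{d_x}}\quad &F(x):=\mathbb E_\xi\big[f\big(x,y_\xi(p(x;\xi));\xi\big)\big]\\
\text{where}\quad &y_\xi(p):=\arg\min_{y\in\mathbb R^d}\ \Phi(y;\xi)-\langle p,y\rangle .
\end{aligned}\tag{1}
$$

Here $p(\cdot;\xi):\mathbb R^{d_x}\to\mathbb R^d$ is the tariff map, signed as a payment to the follower, and $\Phi$ is the follower's expected cost given the context.

Anonymous (2026) gives a fully first-order method for CSBO with complexity $\widetilde{\mathcal O}(\epsilon^{-4})$. Both applications in that work have the form (1). In proximal meta-learning, $p$ is a multiple of the meta-parameter. In electricity demand response, $-p$ stacks the effective prices of the households.

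That method needs gradients of the lower-level objective, and a retailer does not have them. Its demand-response experiment therefore begins by fitting $\Phi$ through inverse optimization. Yet real households minimize the true objective whenever they receive a tariff, so the retailer could leave the inner loop to them. The difficulty is that the method solves several nearby problems for the *same* context. A simulated day can be replayed at will. A real day may admit only one tariff, or a few tariffs announced together to identical test groups. This suggests the following question.

> *If the leader sees only the followers' responses, how many prices must each context receive, and must they be chosen adaptively?*

Table 1 gives the answer.

**Table 1.** The order $\mathsf N$ of the number of responses that is necessary and sufficient for $\epsilon$-stationarity.

| Prices per context | $1$ | $2$ | $3$ or more |
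|---|---|---|---|
| One round | $d^2\epsilon^{-6}$ | $d\,\epsilon^{-4}$ | $d\,\epsilon^{-3}$ |
| Two or more rounds | not applicable | $\epsilon^{-4}$ | $\epsilon^{-3}$ |

Our contributions are the following.

- We prove the lower bound in every cell, against all randomized algorithms and without logarithmic losses. In particular, with one price or two simultaneous prices, generic zeroth-order rates cannot be improved. This holds although the leader sees the entire response and knows that it is an exact minimizer.
- We reach the variance-reduced rate with three prices per context. The direct approach takes a two-price gradient estimate at each of two iterates and so needs four. By our lower bounds, two prices do not suffice.
- We construct a localized deformation whose Jacobian is, up to a rotation, a function of one hidden scalar (Lemma 3.2). It lets a random follower conceal a direction while keeping a symmetric response Jacobian.

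### 1.1 Related Work

Computing a hypergradient from a linearly perturbed lower-level problem is due to Domke (2010). Related perturbations underlie equilibrium propagation (Scellier & Bengio, 2017) and penalty methods (Kwon et al., 2023; Anonymous, 2026). Ho et al. (2026) use them for games with a symmetric Jacobian. Learning from responses alone has been studied by Roth et al. (2016), Maheshwari et al. (2023), Jiang & Bolognani (2026) and Qiu et al. (2026). The question of what one response per consumer reveals about symmetry also arises in econometrics (Kono, 2025).

The *upper* bounds in the first two columns of Table 1 follow from known ideas, and we include their short proofs for completeness. The rate $d^2\epsilon^{-6}$ is that of Hikima & Takeda (2025) for decision-dependent noise. The rate $d\epsilon^{-4}$ is that of Ghadimi & Lan (2013), and $\epsilon^{-4}$ results from Domke's estimator. Our accelerated method uses the SPIDER recursion of Fang et al. (2018) with a new difference estimator.

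Lower bounds for stationarity with gradient oracles are given by Carmon et al. (2020) and Arjevani et al. (2023), by Peng et al. (2026) for individually smooth finite sums, and by Gu et al. (2026) for bilevel problems. For scalar oracles, Shamir (2013) shows that a factor $d^2$ is necessary in noisy convex optimization, and Zhang et al. (2026) prove an $\Omega(d\epsilon^{-4})$ stationarity bound on a ball. These results do not cover responses, which are exact vectors and form a gradient field in the price. We know of no earlier lower bound for any cell of Table 1. Our proofs share the chain structure of Carmon et al., the stagewise accounting of Peng et al., and the disjoint noisy bumps of Zhang et al.

### 1.2 Preliminaries and Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $D$ for the Jacobian, and $[T]=\{1,\dots,T\}$. The gradients of $f$ in $x$ and $y$ are $\nabla_1f$ and $\nabla_2f$. In upper bounds, $\mathcal O(\cdot)$ hides factors that depend only on the constant $L$ below. In lower bounds all hidden constants are absolute.

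## 2 ALGORITHMS

We describe the model, then a basic method for one or two prices, and finally its three-price acceleration.

### 2.1 Assumptions and Aims

**Assumption 2.1.** *There is $L\ge1$ such that the following hold.*

1. *For every $\xi$, $L^{-1}I\preceq\nabla^2\Phi(\cdot;\xi)\preceq LI$, and $\nabla^2\Phi(\cdot;\xi)$ is $L$-Lipschitz.*
2. *For every $\xi$, the maps $f$ and $\nabla f$ are $L$-Lipschitz in $(x,y)$, and $p$ and $Dp$ are $L$-Lipschitz in $x$.*
3. *For every $x$, the variance of $f(x,y_\xi(p(x;\xi));\xi)$ is at most $L$. Moreover, $F(0)-\inf F\le L$.*

Noise in the upper-level loss can be absorbed into $\xi$. The variance bound is used only by the one-price algorithm.

An algorithm may draw independent contexts and keep them. It accesses a context only through two oracles.

- A *first-order call* returns $f,\nabla f,p,Dp$ at a chosen point $(x,y)$.
- A *round* posts a list of arbitrary prices to the context and returns the exact *responses* $y_\xi(\cdot)$ at those prices.

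A *protocol* limits the number of prices and the number of rounds per context. Either limit may be infinite, and rounds for different contexts may be interleaved. The aim is an *$\epsilon$-stationary point*, meaning an output $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

### 2.2 The Basic Algorithm

Fix a context and drop it from the notation. The Jacobian $H(p):=Dy(p)=[\nabla^2\Phi(y(p))]^{-1}$ is symmetric, bounded and Lipschitz. Put
$$p=p(x),\qquad J=Dp(x),\qquad f_x=\nabla_1f(x,y(p)),\qquad v=\nabla_2f(x,y(p)).$$
By symmetry,
$$\nabla F(x)=\mathbb E_\xi\big[f_x+J^\top H(p)v\big],\tag{2}$$
and $F$ is $\mathcal O(1)$-smooth. Thus the leader needs the derivative of the response in the direction $v$. This direction is known only after a first response has been seen.

Fix $\delta\in(0,1]$. To *probe* a vector $v$, draw $\omega$ uniformly from the unit sphere of an $m$-dimensional subspace containing $v$, and set $\chi=m\langle\omega,v\rangle$. With two rounds we use a line through $v$, so $m=1$. With one round we use all of $\mathbb R^d$, so $m=d$ and $\omega$ can be drawn before $v$ is known. Define
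$$D_1(p,v):=\frac\chi\delta\big(y(p+\delta\omega)-y(p)\big),\qquad \widehat G(x):=f_x+J^\top D_1(p,v).\tag{3}$$

With only one price, draw $\omega$ from the unit sphere of $\mathbb R^d$ and observe $y^+=y(p+\delta\omega)$. Let $f^\circ$ be the loss at $x$ of an independent context under its unperturbed tariff, and use
$$\widehat G_1(x):=\nabla_1f(x,y^+)+\frac d\delta\big(f(x,y^+)-f^\circ\big)J^\top\omega.\tag{4}$$

**Algorithm 1** (Response-only method)

1. Set $x_1=0$ and $K=2\lceil\delta^{-2}\rceil$.
2. For $t=1,\dots,K$:
   - Let $G_t$ be the average of $\lceil m\delta^{-2}\rceil$ independent copies of $\widehat G(x_t)$. With one price per context, average $\lceil d^2\delta^{-4}\rceil$ copies of $\widehat G_1(x_t)$ instead.
   - Set $x_{t+1}=x_t-\delta G_t/\|G_t\|$, with $0/0=0$.
3. Output $x_R$, where $R$ is uniform among the $K/2$ indices with smallest $\|G_t\|$.

### 2.3 The Accelerated Algorithm

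Variance reduction requires the change in the gradient between nearby points $x$ and $x'$. We mark quantities at $x'$ by a prime. The main term is the mixed difference
$$y(p'+\delta\omega)-y(p'-\delta\omega)-y(p+\delta\omega)+y(p-\delta\omega).$$
Its four prices form a parallelogram with center $p_c=(p+p')/2$. The mixed difference equals the second difference along one diagonal minus the second difference along the other. Each second difference is already small, so it is enough to observe one diagonal at random.

Accordingly, let $v_c=\nabla_2f(x,y(p_c))$, probe $v_c$, and put
$$D_2:=\frac\chi\delta\big(y(p'+\delta\omega)+y(p-\delta\omega)-2y(p_c)\big).$$
Our difference estimator is
$$\widehat\Delta(x,x'):=\big[J'^\top D_2\big]+\big[f_x'-f_x+J'^\top D_1(p,v'-v)\big]+\big[(J'-J)^\top D_1(p,v)\big],\tag{5}$$
where each bracket is evaluated on its own fresh context. Every bracket uses at most three prices. It needs two rounds if $m=1$ and one round if $m=d$.

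**Algorithm 2** (Three-price method). Run Algorithm 1 with the estimator (3), but compute $G_t$ as stated there only when $t-1$ is a multiple of $\lceil1/\delta\rceil$. At all other iterations, let $G_t$ be $G_{t-1}$ plus the average of $\lceil m/\delta\rceil$ independent copies of $\widehat\Delta(x_{t-1},x_t)$.

## 3 COMPLEXITY ANALYSIS

The analysis of Algorithm 2 rests on the following estimate. All proofs are in Appendix A.

**Lemma 3.1.** *Under Assumption 2.1, let $\bar G(x)=\mathbb E\widehat G(x)$. Then $\|\bar G(x)-\nabla F(x)\|=\mathcal O(\delta)$ and $\mathbb E\|\widehat G(x)\|^2=\mathcal O(m)$. If $\|x'-x\|\le\delta$, then*
$$\big\|\mathbb E\widehat\Delta(x,x')-\bar G(x')+\bar G(x)\big\|=\mathcal O(\delta^2),\qquad \mathbb E\|\widehat\Delta(x,x')\|^2=\mathcal O(m\delta^2).$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $\epsilon\le1$. Fix a protocol, and let $\mathsf N$ be its entry in Table 1. Use Algorithm 1 for at most two prices and Algorithm 2 otherwise. For a suitable $\delta=\Theta(\epsilon)$, the output is $\epsilon$-stationary after $\mathcal O(\mathsf N)$ responses and first-order calls. This holds for all $d$ and $d_x$.*

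Our main result is that none of these rates can be improved.

**Theorem 3.2.** *There are absolute constants $L_0,C,c>0$ with the following property. Let $\epsilon\le c$ and $d\ge C\log(1/\epsilon)$, and fix a protocol with entry $\mathsf N$. Consider any randomized algorithm that follows the protocol and uses at most $c\,\mathsf N$ responses and $e^{cd}$ first-order calls. Then there is an instance satisfying Assumption 2.1 with $L=L_0$ on which*
$$\mathbb P\big(\|\nabla F(\hat x)\|>2\epsilon\big)\ge 4/5 .$$
*The instance has $d_x\le d\epsilon^{-2}$ and a linear tariff map, and neither $f$ nor the tariff map depends on the context.*

For large $C$ we have $e^{cd}\ge\mathsf N$. Hence Table 1 also gives the total oracle complexity for every fixed $L\ge L_0$.

The one-price case is the most delicate. To hide a direction $u$, we want the law of the response at a price $q$ to depend on $u$ only through $\langle u,q\rangle$. But responses are gradients, and differentiating a function of $\langle u,q\rangle$ exposes $u$. The next lemma moves this exposure into a rotation, which an isotropic random follower absorbs.

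**Lemma 3.2.** *For every unit vector $u\in\mathbb R^n$ and every sufficiently small $\theta>0$, there is a smooth map $\Psi_u:\mathbb R^n\to\mathbb R^n$ with the following properties.*

1. *The map $\Psi_u-\mathrm{id}$ vanishes for $\|q\|\ge2$, and its first three derivatives are $\mathcal O(\theta)$.*
2. *We have $D\Psi_u(q)=O\Lambda$, where $O$ is orthogonal and $\Lambda=\lambda_1I+\lambda_2qq^\top$. The scalars $\lambda_1,\lambda_2$ are functions of $\|q\|$ and $t=\langle u,q\rangle$ alone, and $\partial_t\lambda_i=\mathcal O(\theta)$.*
3. *For $\|q\|\le1$, $\Lambda=(1+2\theta t+\theta^2\|q\|^2)^{-1}I$.*

**Remark 3.1.** *The dependence on $d$ persists when $f$ is known in closed form. In that case one price still requires $\Omega(d^2\epsilon^{-4})$ responses, and one round requires $\Omega(d\epsilon^{-2})$; see Appendix A.7.*

**Remark 3.2.** *Our oracle returns exact minimizers. The $\epsilon^{-3}$ rate is therefore not a bound for the noisy-gradient oracle of Anonymous (2026). Trial prices are unrestricted vectors, which in demand response means household-specific tariffs. We do not claim tightness when $d\ll\log(1/\epsilon)$ or when $d_x$ is small.*

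## A PROOFS OF MAIN RESULTS

Appendix A.1 proves the upper bounds. For the lower bounds, we hide $T$ independent unit vectors in disjoint regions of the price space. Appendices A.2–A.4 show that a successful algorithm must approximately find all of them, and they bound the cost of doing so in terms of Fisher information. Appendices A.5 and A.6 construct followers that give little information. Appendix A.7 combines these steps.

### A.1 Proofs of Lemma 3.1 and Theorem 3.1

*Proof of Lemma 3.1.* Fix the context. A probe satisfies $\mathbb E\chi=0$ and $\mathbb E\chi^2=m\|v\|^2$. The divergence theorem in the probing subspace, as in Flaxman et al. (2005), gives
$$P(p,v):=\mathbb E D_1(p,v)=\mathbb E\Big[\frac\chi\delta\,y(p+\delta\omega)\Big]=\mathbb E_b[H(p+\delta b)]\,v,$$
where $b$ is uniform in the unit ball of that subspace. We claim that
$$v\mapsto P(p,v)-H(p)v\ \text{ vanishes at }0\text{ and is }\mathcal O(\delta)\text{-Lipschitz}.\tag{6}$$
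For $m=d$ this map is linear with norm $\mathcal O(\delta)$. For $m=1$ it equals $\|v\|R_0(v/\|v\|)$, where
$$R_0(\omega)=\frac{y(p+\delta\omega)-y(p-\delta\omega)}{2\delta}-H(p)\omega .$$
Both $R_0$ and $DR_0$ are $\mathcal O(\delta)$ on the unit ball, which proves (6).

Equations (2) and (6) give the bias of $\widehat G$. Its second moment follows from $\|D_1\|=\mathcal O(|\chi|)$.

Now let $\|x'-x\|\le\delta$. The differences $p'-p$, $J'-J$, $f_x'-f_x$, $v'-v$ and $v_c-v$ are all $\mathcal O(\delta)$. Since $(\omega,\chi)$ and $(-\omega,-\chi)$ have the same law,
$$\mathbb ED_2=P(p',v_c)-P(p,v_c).$$
Using (6) and the Lipschitz continuity of $H$, we obtain
$$
\begin{aligned}
P(p',v')-P(p,v)&=\mathbb ED_2+H(p')(v'-v_c)+H(p)(v_c-v)+\mathcal O(\delta^2)\\
&=\mathbb ED_2+P(p,v'-v)+\mathcal O(\delta^2).
\end{aligned}
$$
The bias bound for $\widehat\Delta$ follows by inserting this into
$$\bar G(x')-\bar G(x)=\mathbb E_\xi\big[f_x'-f_x+J'^\top\big(P(p',v')-P(p,v)\big)+(J'-J)^\top P(p,v)\big].$$

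Finally, $\|y(p_c+w)+y(p_c-w)-2y(p_c)\|=\mathcal O(\|w\|^2)$ for every $w$. Taking $w=(p'-p)/2+\delta\omega$ gives $\|D_2\|=\mathcal O(\delta|\chi|)$. Hence each bracket in (5) has second moment $\mathcal O(m\delta^2)$. ∎

*Proof of Theorem 3.1.* Let $e_t=G_t-\nabla F(x_t)$. We first show that $\mathbb E\|e_t\|^2=\mathcal O(\delta^2)$ in every case.

- With two prices, this follows directly from Lemma 3.1.
- With one price, the function $p\mapsto f(x,y(p))$ is $\mathcal O(1)$-smooth, and the term with $f^\circ$ has mean zero. By the divergence theorem, (4) has bias $\mathcal O(\delta)$. Its second moment is $\mathcal O(d^2\delta^{-2})$ by Assumption 2.1(3).
- In Algorithm 2, at most $\lceil1/\delta\rceil$ updates follow a restart. By Lemma 3.1, $G_t-\bar G(x_t)$ is a martingale plus a drift of norm $\mathcal O(\delta^{-1}\cdot\delta^2)$. The martingale has second moment $\mathcal O(\delta^2+\delta^{-1}\cdot\delta^3)$.

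Smoothness gives $F(x_{t+1})\le F(x_t)-\delta\|G_t\|+\delta\|e_t\|+\mathcal O(\delta^2)$. Summing over $t$ and using the choice of $R$, we have on every sample path
$$\|G_R\|\le\frac2K\sum_t\|G_t\|\le\mathcal O(\delta)+\frac2K\sum_t\|e_t\|.$$
Moreover, $\mathbb E\|e_R\|^2\le\frac2K\sum_t\mathbb E\|e_t\|^2$. Thus $\mathbb E\|\nabla F(x_R)\|^2=\mathcal O(\delta^2)$. The total costs with one, two and three prices are $\mathcal O(d^2\delta^{-6})$, $\mathcal O(m\delta^{-4})$ and $\mathcal O(m\delta^{-3})$. ∎

### A.2 Useful Lemmas

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, $n\ge2$. We use two published facts about a uniform $u\in\mathbb S$. The first is the cap bound $\mathbb P(\langle u,v\rangle>\kappa\|v\|)\le e^{-n\kappa^2/2}$ for fixed $v$ and $\kappa\in(0,1)$ (Ball, 1997). The second is the logarithmic Sobolev inequality (Mueller & Weissler, 1982): for smooth $\psi$,
$$\mathbb E[\psi^2\log\psi^2]-\mathbb E[\psi^2]\log\mathbb E[\psi^2]\le\frac2{n-1}\,\mathbb E\|\nabla\psi\|^2.\tag{7}$$

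If an observation has conditional density $\pi$ given the past and $u$, its *information* is $\mathbb E[\|\nabla_u\log\pi\|^2\mid\text{past},u]$. All densities below have centered scores and square roots that are smooth in $u$. The use of (7) in the next lemma follows Aras et al. (2019).

**Lemma A.1.** *Let $u\in\mathbb S$ be uniform. Let $Y$ consist of a bounded number of adaptive observations whose informations always sum to at most $\bar{\mathcal I}$. Suppose that at most $e^{n\kappa^2/4}$ vectors $v$ are computed from $Y$. Then the probability that one of them satisfies $\langle u,v\rangle>\kappa\|v\|$ is at most*
$$\frac4{n\kappa^2}\Big(\frac{\bar{\mathcal I}}{2(n-1)}+\log2\Big).$$

*Proof.* The scores are martingale differences, so the joint density satisfies $\mathbb E\|\nabla_u\log\pi(Y\mid u)\|^2\le\bar{\mathcal I}$. Apply (7) to $\psi=\sqrt{\pi(Y\mid\cdot)}$ and integrate over $Y$. This bounds the mutual information by $I(u;Y)\le\bar{\mathcal I}/(2(n-1))$.

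If $u$ and $Y$ were independent, the event would have probability $P_0\le e^{-n\kappa^2/4}$ by the cap bound. By data processing, its true probability $P$ satisfies $P\log(1/P_0)\le I(u;Y)+\log2$. ∎

**Lemma A.2.** *Let $Z$ be a standard Gaussian vector, let $u^i$ denote the coordinates of $u$, and let $Y$ be a fixed affine image of $Z+\sum_iu^i\gamma_i$. Then the information of $Y$ is at most $\sum_i\|\gamma_i\|^2$. The same bound holds for a subvector of $Y$, conditionally on any value of the remaining coordinates.*

*Proof.* The vector $Z+\sum_iu^i\gamma_i$ has information $\sum_i\|\gamma_i\|^2$, and a fixed map cannot increase it. By the chain rule, the average conditional information is at most the total. For a Gaussian with affine mean and fixed covariance, the conditional information does not depend on the conditioning value. ∎

### A.3 The Upper-Level Chain

Fix a smooth function $\sigma$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\sigma'>0$ on $(0,1)$. Put $\zeta(s)=\sigma(2-s)$.

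For $T\le e^{n/16}$, the cap bound provides points $c_1,\dots,c_T\in\mathbb R^n$ of norm $5$ with pairwise distances at least $5$. The closed balls $B_j$ of radius $2$ about the $c_j$ are disjoint.

Given $u_1,\dots,u_T\in\mathbb S$, call a smooth function $\phi:\mathbb R^n\to\mathbb R$ a *signal* if $|\phi|,\|\nabla\phi\|\le C_\phi$ everywhere and
$$\|\nabla\phi(q)+u_j\|\le1/20\quad\text{whenever }\|q-c_j\|\le1 .$$
Here $C_\phi$ is an absolute constant, large enough for the signals in Appendices A.5 and A.6.

A point $(q,z_1,\dots,z_T)\in(\mathbb R^n)^{T+1}$ *hits* $j$ if $\langle u_j,v\rangle>\kappa\|v\|$ holds for $v=z_j$ or for $v=q-c_j$.

**Lemma A.3.** *There are absolute constants $\tau,\kappa\in(0,1)$ and a smooth function $U(q,z)$, depending on $u_1,\dots,u_T$, such that:*

1. *$\|\nabla^2U\|=\mathcal O(1)$, $\|\nabla U\|=\mathcal O(\sqrt T)$ and $U(0)-\inf U=\mathcal O(T)$.*
2. *For each $j$ there is a function $U^{(j)}$ that does not depend on $u_j$ and agrees with $U$ near every point that does not hit $j$.*
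3. *If $\phi$ is a signal and $\|\nabla(U(q,z)+\phi(q))\|\le\tau/2$, then $(q,z)$ hits every $j\in[T]$.*

*Proof.* Let $\beta_1=2(C_\phi+2)$ and $c_{T+1}=c_T$. For a constant $R\ge1$, define
$$h_j(q)=\beta_1\sqrt{1+\|q-c_j\|^2},\qquad E_j(q)=\zeta\big(4\|\nabla h_j(q)-u_j\|\big),\qquad w_j=\zeta(\|z_j\|/R)\,\langle u_j,z_j\rangle .$$
Note that
$$\|\nabla h_j(q)\|\le C_\phi+2\quad\Longrightarrow\quad\|q-c_j\|<1.\tag{8}$$
On the support of $E_j$ we have $\|\nabla h_j-u_j\|\le1/2$. Hence these supports are disjoint, and $\langle u_j,q-c_j\rangle>\frac12\|q-c_j\|$ on the $j$-th one.

Let $b_1,\dots,b_T$ be independent bits with $\mathbb P(b_j=1)=\sin^2\varphi_j$, where $\varphi_j=\frac\pi2\sigma(w_j-2)$. Let $j^*(b)$ be the position of the first zero, or $T+1$ if there is none. Set
$$U=\mathbb E_b\,h_{j^*(b)}(q)+\sum_{j=1}^T\Big[\tau R\sqrt{R^2+\|z_j\|^2}-\beta_2\,\sigma\Big(\frac{w_j-1}3\Big)-\beta_3E_j(q)\,\sigma\Big(\frac{w_j+2}5\Big)\Big].$$
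Since $|h_i-h_l|\le10\beta_1$, the partial derivative of the first term in $w_j$ is bounded by a constant $C_1$. It vanishes for $w_j\le2$. We choose the remaining constants in the following order.

- Take $\beta_3>0$ with $\beta_3\|\nabla E_j\|\le1/20$ everywhere.
- Take $\tau\in(0,1/20]$ with $\frac{\beta_3}5\sigma'\ge3\tau$ on $[\frac15,\frac45]$.
- Take $\beta_2$ with $\frac{\beta_2}3\sigma'\ge C_1+4\tau$ on $[\frac13,\frac23]$.
- Apart from the term $\tau R\sqrt{R^2+\|z_j\|^2}$, the gradient of $U$ in $z_j$ is bounded independently of $R$. Take $R$ so large that $\|\nabla_{z_j}U\|>\tau$ whenever $\|z_j\|\ge R$.
- Set $\kappa=1/(3R)$.

*Part 1.* Let $\Omega(\varphi)=\bigotimes_j(\cos\varphi_j,\sin\varphi_j)$, a unit vector indexed by $b$. The first term of $U$ equals
$$h_1(q)+\sum_b\Omega_b(\varphi)^2\big(h_{j^*(b)}(q)-h_1(q)\big).$$
Each factor of $\Omega$ is orthogonal to its derivative. Therefore $\|D\Omega[v]\|=\|v\|$ and
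$$\|D^2\Omega[v,v]\|^2=\|v\|^4+4\sum_{i<l}v_i^2v_l^2\le3\|v\|^4 .$$
The functions $h_j-h_1$ are bounded together with their first two derivatives. The map $z\mapsto\varphi$ acts blockwise and has bounded first and second derivatives. So the first term of $U$ has bounded gradient and Hessian.

At most one $E_j$ is nonzero near any $q$. The other terms are separable over the blocks $z_j$, with bounded gradient and Hessian in each block. This gives both derivative bounds. The first term and each of the $T$ brackets can fall below their values at $0$ by at most $\mathcal O(1)$, which gives the gap.

*Part 2.* If $w_j\ge1$, then $\|z_j\|\le2R$ and $\langle u_j,z_j\rangle\ge1$, which is a hit. A point with $q$ in the support of $E_j$ is also a hit. So near a point that does not hit $j$, we have $w_j<1$ and $E_j=0$. Define $U^{(j)}$ by fixing $b_j=0$ and deleting the last two terms of the $j$-th bracket.

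*Part 3.* By the choice of $R$, all $\|z_j\|<R$, and so $w_j=\langle u_j,z_j\rangle$. Suppose that some $w_j$ is less than $3$, and take the first such $j$. Consider $\Gamma=\langle u_j,\nabla_{z_j}U\rangle$. The square-root term contributes $\tau\vartheta w_j$ to $\Gamma$, with $\vartheta\in[2^{-1/2},1]$. The terms with $\beta_2$ and $\beta_3$ contribute nonpositive amounts.

- If $2<w_j<3$, then $\Gamma\le3\tau+C_1-(C_1+4\tau)=-\tau$.
- If $w_j<-1$, then $\Gamma\le-\tau/\sqrt2$.
- If $-1\le w_j\le2$, then $j^*(b)=j$ surely. The gradient in $q$ gives $\|\nabla h_j(q)+\nabla\phi(q)\|\le1/10$. By (8), $\|q-c_j\|<1$. Hence $\|\nabla h_j(q)-u_j\|\le3/20$ and $E_j(q)=1$, so that $\Gamma\le2\tau-3\tau=-\tau$.

Each case contradicts $|\Gamma|\le\tau/2$. Thus $w_j\ge3$ for all $j$, and every $j$ is hit. ∎

### A.4 From Information to Lower Bounds

We take $d=2n$. For odd $d$, append one coordinate on which the response equals the price. Put
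$$\alpha=4\epsilon/\tau,\qquad r\in\{\alpha,1\},\qquad\theta=\alpha r,\qquad T=\lfloor1/\theta\rfloor .$$
Split prices as $p=(\bar p,\tilde p)$ and responses as $y=(\bar y,\tilde y)$, with all parts in $\mathbb R^n$. The leader's variable is $x=(x_0,\dots,x_T)\in(\mathbb R^n)^{T+1}$, and the tariff map is $p(x)=(x_0,0)$.

A context consists of a uniform $e\in\mathbb S$ and a random function $W:\mathbb R^n\to\mathbb R$ with
$$\|\nabla^2W\|\le1/2,\qquad\|\nabla^3W\|=\mathcal O(1).\tag{9}$$
Let $\Phi$ be the convex conjugate of $\frac12\|p\|^2+W(\bar p)+\langle e,\tilde p\rangle$. Then Assumption 2.1(1) holds with an absolute constant, and
$$y_\xi(p)=p+\big(\nabla W(\bar p),\,e\big).$$
The upper-level loss is
$$f(x,y)=\theta\,U(x/r)+f_1(\bar y-x_0,\tilde y),$$
where $f_1$ does not depend on the $u_j$ and is bounded together with its first two derivatives. In each construction we will arrange that, for some signal $\phi$,
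$$\mathbb E f_1\big(\nabla W(rq),e\big)=\theta\phi(q)+\text{const}.\tag{10}$$

Then $F(x)=\theta\,(U+\phi)(x/r)+\text{const}$. Since $\alpha\sqrt T\le1$, $\theta/r^2\le1$ and $\theta T\le1$, Lemma A.3(1) yields the rest of Assumption 2.1 with an absolute $L_0$. By Lemma A.3(3),
$$\|\nabla F(x)\|\le2\epsilon\quad\Longrightarrow\quad x/r\text{ hits every }j\in[T].\tag{11}$$

Say that the responses have *information rate* $\mathcal I$ if every round can be assigned charges $k_1,\dots,k_T\ge0$ with three properties:

- The charges are determined by the prices posted so far, including those of the round.
- They sum to at most twice the number of prices in the round.
- The information of the round about $u_j$, given the past and the other $u_i$, is at most $k_j\mathcal I$.

**Lemma A.4.** *There is an absolute $c'>0$ such that the following holds for all large $n$. Let the $u_j$ be independent and uniform, and let the responses have information rate $\mathcal I$. If an algorithm uses at most $c'Tn^2/\mathcal I$ responses and $e^{c'd}$ first-order calls, then $\hat x/r$ hits every index with probability at most $1/10$.*

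*Proof.* Put $N_0=4c'n^2/\mathcal I$. Fix $j$, the algorithm's random seed, and all $u_i$ with $i\ne j$. Consider a modified run in which $U^{(j)}$ replaces $U$ in the first-order oracle. Stop this run before it would violate the protocol, exceed either budget, or raise the total charge of $j$ above $N_0$.

The modified run learns about $u_j$ only through responses, whose total information is at most $N_0\mathcal I=4c'n^2$. Its first-order calls and its output supply at most $2(e^{c'd}+1)$ candidate vectors. By Lemma A.1, for small $c'$ and large $n$, it hits $j$ with probability at most $1/20$.

By Lemma A.3(2), the true and modified runs agree until the first hit on $j$ or the stop. Therefore, in the true run,
$$\mathbb P\big(\hat x/r\text{ hits }j\text{ and the total charge of }j\text{ is at most }N_0\big)\le1/20 .$$
All charges together are at most $TN_0/2$, so at least $T/2$ indices have charge at most $N_0$. If $\hat x/r$ hits every index, then at least $T/2$ of the displayed events occur. Markov's inequality completes the proof. ∎

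Below, $\rho(v)=\zeta(\|v\|/5)\,v$. This map is the identity for $\|v\|\le5$ and is bounded together with its derivatives.

### A.5 One Price per Context

*Proof of Lemma 3.2.* Write $s=\|q\|$ and $t=\langle u,q\rangle$. For a small scalar $b$, define
$$\ell=1+2bt+b^2s^2,\qquad S_b(q)=\frac{q+bs^2u}{\ell}.$$
This is the Möbius map $\iota(\iota(q)+bu)$, where $\iota(q)=q/\|q\|^2$. Since $D\iota(q)$ is $\|q\|^{-2}$ times a reflection, $DS_b=O/\ell$ with $O$ orthogonal.

Put $\nu=S_b+\dfrac{bs^2}{1-b^2s^2}\,u$. Direct differentiation gives
$$DS_b\,q=S_b+\frac{bs^2}\ell u-\frac{2bt+2b^2s^2}\ell S_b=\frac{1-b^2s^2}\ell\,\nu .$$
Using $1-b^2s^2-\ell=-2b(t+bs^2)$, we also find
$$\partial_bS_b-\frac{s^2}{1-b^2s^2}u=\frac{s^2}\ell u-\frac{2(t+bs^2)}\ell S_b-\frac{s^2}{1-b^2s^2}u=-\frac{2(t+bs^2)}\ell\,\nu .$$
These two vectors are parallel. Hence $b$ may vary with $s$, provided that each sphere is translated suitably. Set
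$$b(s)=\theta\zeta(s),\qquad\Psi_u(q)=S_{b(s)}(q)+u\int_s^2\frac{b'(\varrho)\varrho^2}{1-b(\varrho)^2\varrho^2}\,d\varrho .$$
The chain rule and the two identities give
$$D\Psi_u=DS_b+b'\Big(\partial_bS_b-\frac{s^2u}{1-b^2s^2}\Big)\frac{q^\top}s=O\Lambda,\qquad\Lambda=\frac1\ell\Big(I-\frac{2b'(t+bs^2)}{s(1-b^2s^2)}\,qq^\top\Big).$$
As $b'$ is supported in $[1,2]$, parts 2 and 3 follow.

For part 1, note that $S_b(q)-q=b\,\big(s^2u-(2t+bs^2)q\big)/\ell$. This expression and the integral vanish for $s\ge2$. Both $b$ and the integral are constant for $s\le1$, so there is no singularity at the origin. On $s\le2$ we have $\ell=1+\mathcal O(\theta)$, and all derivatives up to order three are $\mathcal O(\theta)$. ∎

**The followers.** Take $r=\alpha$, so that $\theta=\alpha^2$. Let $a\in\mathbb R^n$ be rotation invariant and independent of $e$. Let its norm have a fixed density $h$ such that $\sqrt h$ is smooth and supported in $[1,2]$. Define
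$$W(\bar p)=\Big\langle a,\ \bar p+r\sum_j(\Psi_{u_j}-\mathrm{id})(\bar p/r-c_j)\Big\rangle,\qquad f_1(v,e)=\frac{\|\rho(v)\|^2}{4\,\mathbb E\|a\|^2}.$$
Then $\|\nabla^2W\|=\mathcal O(\theta/r)$ and $\|\nabla^3W\|=\mathcal O(\theta/r^2)$, so (9) holds for small $\epsilon$.

Outside the balls $rB_j$ we have $\nabla W=a$. For $\bar p=r(c_j+q)$ with $\|q\|\le2$, the vector $\nabla W(\bar p)=\Lambda O^\top a$ has the same law as $\Lambda a$. Hence $\mathbb Ef_1=\operatorname{tr}(\Lambda^2)/(4n)$. Thus (10) holds with $\phi=0$ outside the balls and
$$\phi(c_j+q)=\frac{\|D\Psi_{u_j}(q)\|_F^2/n-1}{4\theta}.$$
By Lemma 3.2(1), $\phi$ and $\nabla\phi$ are bounded by an absolute constant. For $\|q\|\le1$, Lemma 3.2(3) gives $\nabla\phi=-\ell^{-3}(u_j+\theta q)=-u_j+\mathcal O(\theta)$. So $\phi$ is a signal.

**The information rate.** Charge a price to $j$ if it lies in $rB_j$. The density of $a$ is proportional to $h(\|a\|)\|a\|^{1-n}$. Put $\hat a=a/\|a\|$ and $X=\Lambda^{-1}\partial_t\Lambda$. The score of $\Lambda a$ with respect to $t$ is
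$$\big(n\,\hat a^\top X\hat a-\operatorname{tr}X\big)-\hat a^\top X\hat a\,\Big(1+\frac{\|a\|\,h'(\|a\|)}{h(\|a\|)}\Big).$$
Here $X=\gamma_1I+\gamma_2qq^\top$ with $\gamma_1,\gamma_2=\mathcal O(\theta)$. The identity part cancels in the first bracket, which leaves $\gamma_2(n\langle\hat a,q\rangle^2-\|q\|^2)$.

We have $\mathbb E\langle\hat a,q\rangle^4\le3\|q\|^4/n^2$ and $\int h'^2/h<\infty$. So the score has second moment $\mathcal O(\theta^2)$. The law depends on $u_j$ only through $t$, and $\|\nabla_{u_j}t\|\le2$. Therefore
$$\mathcal I=\mathcal O(\alpha^4).\tag{12}$$

### A.6 Several Prices per Context

For a vector $u$ and a unit vector $e$, put
$$M(u,e)=ue^\top+eu^\top-\langle u,e\rangle ee^\top .$$
This matrix is symmetric and linear in $u$. It satisfies $M(u,e)e=u$ and $\|M(u,e)\|_F\le3\|u\|$. Write $M(u,e)=\sum_iu^iM_i$. For every $v$,
$$\sum_i\|M_iv\|^2\le2n\langle e,v\rangle^2+2\|v\|^2.\tag{13}$$

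The right side of (13) is always at most $4n\|v\|^2$. In a one-round protocol, the prices posted to a context are independent of its $e$, because the first-order oracle does not depend on the context. For $v$ determined by these prices, the right side then has mean $4\|v\|^2$.

We treat both cases together. Let $\varpi=n$ in general, and let $\varpi=1$ for one-round protocols, where all bounds below are averaged over $e$. The law of $e$ does not involve the $u_j$, so observing $e$ adds no information.

For a symmetric matrix $M$, let $Q[M](q)=\frac12\zeta(\|q\|)\,q^\top Mq$. Its first three derivatives are $\mathcal O(\|M\|)$, and they vanish for $\|q\|\ge2$. The gradient $\nabla Q[M](q)$ is determined by $q$ and $Mq$. The product rule gives
$$\|\nabla Q[M](q)\|=\mathcal O(\|Mq\|),\qquad\|\nabla^2Q[M](q)\,v\|=\mathcal O\big(\|Mv\|+\|v\|\,\|Mq\|\big).\tag{14}$$
Define
$$\overline W(\bar p)=-\theta r\sum_jQ[M(u_j,e)](\bar p/r-c_j),\qquad f_1(v,e)=\langle\rho(v),\rho(e)\rangle,$$
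and let $\phi(q)=\theta^{-1}\mathbb E\langle e,\nabla\overline W(rq)\rangle$. This function and its gradient are bounded. It equals $-\langle u_j,q-c_j\rangle$ for $\|q-c_j\|\le1$, so it is a signal.

We now add noise to $\overline W$. Let $A,A_1,\dots,A_T$ be independent copies of $c_*n^{-1/2}Z$. Here $Z$ is standard Gaussian in the space of symmetric matrices with the Frobenius norm, and $c_*$ is a small absolute constant. Let $a\sim\mathcal N(0,I/n)$, with all these variables independent of one another and of $e$.

The actual instances condition on the event that $\|a\|\le2$ and all the matrices have norm at most $3c_*$. By Gaussian concentration, this event fails with probability at most $(T+2)e^{-n/2}$. The conditioning preserves zero means. We compute information rates for the unconditioned laws and account for the difference in Appendix A.7.

**Any number of prices.** Take $r=1$ and
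$$W(\bar p)=\overline W(\bar p)+\sum_jQ[A_j](\bar p-c_j)=\sum_jQ\big[A_j-\alpha M(u_j,e)\big](\bar p-c_j).$$
For small $c_*$ and $\epsilon$, (9) holds and $\|\nabla W\|\le5$. The noise is centered, so (10) holds.

For a price $\bar p=c_j+q\in B_j$, we give the algorithm the vector $(A_j-\alpha M(u_j,e))q$. Together with $e$, it determines the response. Let $k_j$ be the number of prices of the round that lie in $B_j$. If $k_j=0$, the round has no information about $u_j$, because the $A_i$ are independent.

A unit change of $u_j^i$ has the same effect as shifting $A_j$ by $-\alpha M_i$. By Lemma A.2, every round therefore has information $\mathcal O(n\alpha^2\sum_i\|M_i\|_F^2)=\mathcal O(n^2\alpha^2)$.

In a one-round protocol, let $\Pi$ be the orthogonal projection onto the span of the $k_j$ vectors $q$. It now suffices to shift $A_j$ by
$$-\alpha\big(M_i-(I-\Pi)M_i(I-\Pi)\big),$$
whose squared Frobenius norm is at most $2\alpha^2\|M_i\Pi\|_F^2$. Applying (13) to an orthonormal basis of the span bounds the information by $\mathcal O(k_jn\alpha^2)$. In both cases,
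$$\mathcal I=\mathcal O(\varpi n\alpha^2).\tag{15}$$

**Two prices.** Take $r=\alpha$ and
$$W(\bar p)=\overline W(\bar p)+\langle a,\bar p\rangle+\tfrac12\bar p^\top A\bar p .$$
Again (9) holds. For small $\epsilon$, all the balls $rB_j$ lie in the unit ball. There $\|\nabla W\|\le5$, and (10) follows because the noise is centered. Outside the unit ball, $\nabla W$ is independent of $e$, so $\mathbb Ef_1=0=\phi$. Thus (10) holds everywhere.

Charge one unit to $j$ if a price posted to the context in this round or an earlier one lies in $rB_j$. An uncharged round has no information about $u_j$.

For a charged round, let $\bar p_1,\bar p_2$ be the prices posted to the context so far, with $\bar p_1=\bar p_2$ if there is only one. The derivative of $\nabla\overline W(\bar p)$ in $u_j^i$ is
$$\mu_i(\bar p)=-\theta\,\nabla Q[M_i](\bar p/r-c_j).$$
By (13), (14) and integration along the segment from $\bar p_1$ to $\bar p_2$,
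$$\sum_i\|\mu_i(\bar p_l)\|^2=\mathcal O(\varpi\theta^2),\qquad\sum_i\|\mu_i(\bar p_2)-\mu_i(\bar p_1)\|^2=\mathcal O(\varpi\alpha^2)\,\|\bar p_2-\bar p_1\|^2 .$$

Values at two points can always be interpolated by the gradient of a quadratic. Explicitly, set
$$\dot A_i=M\Big(\frac{\mu_i(\bar p_2)-\mu_i(\bar p_1)}{\|\bar p_2-\bar p_1\|},\frac{\bar p_2-\bar p_1}{\|\bar p_2-\bar p_1\|}\Big),\qquad\dot a_i=\mu_i(\bar p_l)-\dot A_i\bar p_l,$$
with $\dot A_i=0$ if the two prices coincide. The vector $\dot a_i$ is the same for $l=1$ and $l=2$. Evaluating it at the price that lies in $rB_j$, we obtain
$$\sum_i\big(\|\dot a_i\|^2+\|\dot A_i\|_F^2\big)=\mathcal O(\varpi\alpha^2).$$
At these two prices, a unit change of $u_j^i$ has the same effect as shifting $(a,A)$ by $(\dot a_i,\dot A_i)$. The noise has variance of order $1/n$ per coordinate, so Lemma A.2 gives (15) for this construction as well.

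### A.7 Proof of Theorem 3.2

For large $C$, the condition $d\ge C\log(1/\epsilon)$ ensures that $n$ is large and $T\le e^{n/16}$. By (12) and (15), the threshold in Lemma A.4 has the following orders.

| Protocol | $T$ | $\mathcal I$ | $Tn^2/\mathcal I$ |
|---|---|---|---|
| One price | $\alpha^{-2}$ | $\alpha^4$ | $n^2\alpha^{-6}$ |
| Two prices, one round | $\alpha^{-2}$ | $n\alpha^2$ | $n\alpha^{-4}$ |
| Two prices, two rounds | $\alpha^{-2}$ | $n^2\alpha^2$ | $\alpha^{-4}$ |
| Unlimited prices, one round | $\alpha^{-1}$ | $n\alpha^2$ | $n\alpha^{-3}$ |
| Unlimited prices and rounds | $\alpha^{-1}$ | $n^2\alpha^2$ | $\alpha^{-3}$ |

Since $\alpha=\Theta(\epsilon)$ and $n=\Theta(d)$, the last column is $\Theta(\mathsf N)$. For small $c$, Lemma A.4 shows that $\hat x/r$ hits every index with probability at most $1/10$.

In Appendix A.6 this bound refers to the unconditioned Gaussian laws. At most $d^2\epsilon^{-6}$ contexts are ever priced, and the others do not affect the run. Conditioning therefore changes the probability by at most $d^2\epsilon^{-6}(T+2)e^{-n/2}$, which is at most $1/10$ for large $C$.

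By averaging, there are fixed $u_1,\dots,u_T$ for which $\hat x/r$ hits every index with probability at most $1/5$. By (11), this instance satisfies $\mathbb P(\|\nabla F(\hat x)\|>2\epsilon)\ge4/5$. Its upper-level dimension is $n(T+1)\le d\epsilon^{-2}$. ∎

*Proof of Remark 3.1.* Use the same followers with $T=1$, and replace $U$ by $h_1(q)$. Then $f$ does not depend on $u_1$ and may be disclosed. If $\|\nabla h_1+\nabla\phi\|\le\tau/2$, then (8) gives $E_1(q)=1$, so (11) still holds. Lemma A.1, with the same conditioning argument, shows that $\Omega(n^2/\mathcal I)$ responses are needed. By (12) and (15), this is $\Omega(d^2\epsilon^{-4})$ for one price and $\Omega(d\epsilon^{-2})$ for one round. ∎
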